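\documentclass[11pt,a4paper]{amsart}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\UU}{\mathbb U}
\newcommand{\calH}{\mathcal H}
\newcommand{\calR}{\mathcal R}
\newcommand{\calT}{\mathcal T}
\newcommand{\calZ}{\mathcal Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}
\title[Cross-fades in energy-optimal control]{When energy-optimal trajectories of linear port-Hamiltonian systems are cross-fades}
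\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study minimal energy supply for linear port-Hamiltonian systems on a Hilbert space, with finitely many ports, a compact convex control constraint, and prescribed end points that can be joined through the origin. We assume a return property: states reached from rest can be brought back to rest in a fixed time, with a linear bound on the control. We prove that optimal trajectories on long horizons $[0,T]$ are uniformly close to $(1-t/T)x_+(t)+(t/T)x_-(t-T)$, for all such end points, if and only if no harmonic motion can grow linearly without dissipation. In that case $x_\pm$ are the forward and backward infinite-horizon optimal trajectories, and we also find the term of order $1/T$ in the minimal energy. The dissipation operator need not have a spectral gap, there may be infinitely many lossless frequencies, and the constraint may be active.
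\end{abstract}

\maketitle

\section{Introduction}
Two optimal control problems (OCPs) underlie Willems' theory of dissipative systems \cite{Wil}: extracting as much energy as possible from a state, and producing a state from rest with as little energy as possible. Turnpike theory asks how a transfer between two states over a long horizon is assembled from such one-sided problems. For linear-quadratic OCPs with coercive cost, the optimal trajectory consists, up to a small error, of a forward and a backward infinite-horizon arc that decay to the same steady state \cite{WK,AK}. We refer to \cite{ATZ} for Hilbert spaces and the corresponding expansion of the optimal value, and to \cite{TZ} for a survey.

The natural cost for a port-Hamiltonian system is the supplied energy, which is not coercive. Schaller et al.\ \cite{SPFWM} showed in finite dimensions that energy-optimal trajectories spend most of the time near the kernel of the dissipation matrix $R$. Philipp et al.\ \cite{PSFMW} extended this to Hilbert spaces, provided that the spectrum of $R$ does not accumulate at zero. These results do not say where the trajectory is within $\ker R$, which may be infinite-dimensional, or how it moves there. Linear drift along a turnpike is known for regular finite-dimensional OCPs whose cost does not see all variables \cite{PS,Tre}. A polynomial turnpike estimate for a class of infinite-dimensional oscillators with free terminal state is proved in \cite{ZT}, and limits of finite-horizon optimal controls for dissipative systems are studied in \cite{DLF}.

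Here we determine the whole optimal trajectory, asymptotically as $T\to\infty$, for the singular and constrained OCP of \cite{PSFMW}:
\begin{equation}\label{e:ocp}
\begin{aligned}
&\min\int_0^T\Re\langle u(t),y(t)\rangle\,dt,\qquad u(t)\in\UU\subset\C^m,\\
&\dot x=(J-R)x+Bu,\quad y=B^*x,\quad x(0)=x_0,\quad x(T)=x_1.
\end{aligned}
\end{equation}
As in \cite{PSFMW}, we suppose that $x_0$ can be steered to $0$ and that $0$ can be steered to $x_1$. In place of the spectral gap we assume the return property (R) of Definition~\ref{d:R}. It holds for all finite-dimensional systems, all null controllable systems, and both models simulated in \cite{PSFMW}. Under (R), Theorem~\ref{t:main} states that the optimal trajectories $x_T$ satisfy
\begin{equation}\label{e:cf}
\lim_{T\to\infty}\ \sup_{0\le t\le T}\Big\|x_T(t)-\Big(1-\frac tT\Big)x_+(t)-\frac tT\,x_-(t-T)\Big\|=0
\end{equation}
for all such end points, with suitable bounded functions $x_\pm$, if and only if no trajectory $e^{i\omega t}(tz+z')$ with $z\neq0$ stays in $\ker R$. In that case $x_+$ and $x_-$ are the infinite-horizon limits of the optimal transfers from $x_0$ to rest and from rest to $x_1$. In general they do not decay. The weights in \eqref{e:cf} depend neither on the system nor on $\UU$. Under the same condition we obtain the $1/T$ term of the minimal energy and the smallest turnpike subspace. For the Timoshenko beam of \cite{PSFMW} this subspace has dimension two, although $\ker R$ is infinite-dimensional.

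The $1/T$ term is an oscillatory analogue of the squared thermodynamic length of \cite{SB,SC}. The proof parametrizes trajectories by a free function, in the spirit of the flatness approach to turnpikes \cite{FLT}. It also adapts correctors from homogenization \cite{BLP} and the hole-filling argument from elliptic regularity \cite{Wid}.

Section~\ref{s:ocp} introduces the hypotheses and constructs $x_\pm$. Section~\ref{s:tp} gives three examples and then proves the main theorem. Section~\ref{s:con} concludes.

\section{The Optimal Control Problem}\label{s:ocp}
Let $\calH$ be a separable complex Hilbert space. Let $J=-J^*$ and $R=R^*\ge0$, where one of these operators is bounded relative to the other with bound less than one. Then $A:=J-R$ generates a contraction semigroup $\calT$. We assume that $B:\C^m\to\calH$ is injective, and that $\UU$ is compact, convex and contains the closed ball of radius $r_0>0$ about $0$. Real systems are included by complexification.

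A \emph{trajectory} on an interval is a pair $(x,u)$, where $u$ is locally bounded and $x$ is a mild solution of $\dot x=Ax+Bu$. It is \emph{admissible} if $u(t)\in\UU$ a.e. Its \emph{loss} is $w:=R^{1/2}x$, and it is \emph{lossless} if $w=0$. By \cite[Prop.~2]{PSFMW}, $w$ is locally square integrable and
\begin{equation}\label{e:balance}
\int_0^T\Re\langle u,B^*x\rangle\,dt=\tfrac12\|x(T)\|^2-\tfrac12\|x(0)\|^2+\int_0^T\|w\|^2\,dt.
\end{equation}
In particular, the kernel $k(t):=R^{1/2}\calT(t)B$, $t\ge 0$, is square integrable, and $w=k*u$ for trajectories starting from rest.

We write $x(t;z,u)$ for the solution with initial state $z$, and $\calR_T(z)$ for the set of states that admissible controls reach from $z$ at time $T$. Throughout, the end points satisfy
\begin{equation}\label{e:ends}
0\in\calR_{T_0}(x_0)\quad\text{and}\quad x_1\in\calR_{T_0}(0)\qquad\text{for some }T_0>0.
\end{equation}
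For $T\ge2T_0$ the OCP has a solution $(x_T,u_T)$ by \cite[Thm.~4]{PSFMW}. By \eqref{e:balance} its value is $\frac12\|x_1\|^2-\frac12\|x_0\|^2+D_T$, where $D_T=\|w_T\|_2^2$ is the least possible dissipation. The norm of $L^2(I)$ is written $\|\cdot\|_{2,I}$. Constants $C,\gamma>0$ may change from line to line and never depend on $T$.

\subsection{The return property}

\begin{defn}\label{d:R}
The system has the \emph{return property} (R) if there are $\tau,C>0$ such that every state $z=x(t;0,u)$, with $t\ge0$ and $u\in L^\infty$, can be steered to $0$ in time $\tau$ by a control bounded by $C(\|u\|_\infty+\|z\|)$.
\end{defn}

We shall use the following \emph{splitting argument}, cf.\ \cite{Nar}. Suppose that each state $\calT(j\tau)z$, $j\ge0$, can be steered to $0$ in time $\tau$ by a control bounded by $c$. Applying $1/n$ times the $j$th control on $[j\tau,(j+1)\tau]$, $0\le j<n$, steers $z$ to $0$ with a control bounded by $c/n$. Hence (R) means that the admissibly reachable states of norm at most one can all be returned to rest by admissible controls in a common time.

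\begin{prop}\label{p:R}
Property {\rm(R)} holds in each of the following cases.
\begin{enumerate}
\item[(a)] $(A,B)$ is null controllable in some time $\tau_0$ with $L^2$ controls. In this case every $x_0\in\calH$ can be steered to $0$ by an admissible control.
\item[(b)] $\dim\calH<\infty$.
\item[(c)] $\calT$ is exponentially stable, $\calH=L^2(0,1;\C^\ell\times\C^\ell)$, and
\[
A(f,g)=(-f',g')+E(\cdot)(f,g),\qquad f(0)=K_0g(0),\quad g(1)=K_1f(1),
\]
with a bounded matrix function $E$ and unitary matrices $K_0,K_1$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) Let $u_z$ be the null control of least $L^2$ norm for $z$. It depends linearly and boundedly on $z$. Define a matrix function $U$ by $U(t)\eta=u_{B\eta}(t)$. Using $\calT(\tau_0)z=-x(\tau_0;0,u_z)$ twice gives $\calT(2\tau_0)z=x(2\tau_0;0,U*u_z)$, and $\|U*u_z\|_\infty\le C\|z\|$. This proves (R), and splitting gives the second claim.

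(b) Apply (a) on the controllable subspace.

(c) For $s\in\C$, solve the ordinary differential equation $(s-A)(f,g)=0$ with value $(K_0\eta,\eta)$ at $\xi=0$. Let $\Delta(s)$ be the determinant of $\eta\mapsto e^{-s}(g(1)-K_1f(1))$. Its zeros are the eigenvalues of $A$. Expand the fundamental matrix by successive approximation in the off-diagonal blocks of $E$. After multiplication by $e^{-s\xi}$, it is the Laplace transform of a measure on $[0,2\xi]$. The zeroth term gives atoms at $0$ and $2\xi$, and the other terms sum to an integrable density. Thus $\Delta$ is the transform of a measure $\mu$ on $[0,2\ell]$ consisting of atoms at even integers and a density. Moreover $\mu(\{0\})\ne0$, since this is the determinant of a fundamental matrix for the $g$-block alone.

By variation of constants and Cramer's rule, $\Delta(s)(s-A)^{-1}$ is entire and bounded by $Ce^{\tau|\Re s|}$ for some $\tau\ge 2\ell$. By the Paley--Wiener theorem, $\mu*\calT$ vanishes on $(\tau,\infty)$.

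Stability implies that $\Delta$ has no zeros in a half-plane $\Re s>-\gamma$. There $\Delta(s)-p(e^{-2s})\to0$ as $|s|\to\infty$, for a polynomial $p$ with $p(0)\neq0$. By Hurwitz' theorem $p$ has no zeros in the closed unit disc, so $\inf_{\Re s\ge0}|\Delta(s)|>0$. For a measure without singular continuous part, this implies that $\mu$ has a convolution inverse $\mu^{-1}$ among the finite measures on $[0,\infty)$ \cite[Thm.~4.18.6]{HP}. Given $u$ on $[0,t]$, the control $\mu*(1_{[0,t]}\,(\mu^{-1}*u))$ agrees with $u$ on $[0,t]$, is bounded by $C\|u\|_\infty$, and produces the state $0$ at time $t+\tau$.
\end{proof}

Part (a) is an infinite-dimensional counterpart of the statement in \cite[Rem.~7(c)]{PSFMW}.

For a locally integrable kernel $F$ whose values map $\C^m$ into a Hilbert space, set
\[
\|F\|_*:=\sup\Big\{\Big\|\int Ff\,dt\Big\|:\ \|f\|_\infty\le1,\ f\text{ compactly supported}\Big\}.
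\]
We call $F$ \emph{short} if it vanishes on $(-\infty,0)$ and $\|F1_{[t,\infty)}\|_*\le Ce^{-\gamma t}$ for $t\ge0$. We write $\wh F(\omega)=\int F(t)e^{-i\omega t}dt$ and call a kernel \emph{band-limited} if $\wh F\in C_c^\infty$.

Let $F$ be short. Then $F*v$ is defined for $v$ of polynomial growth, $F_1(t):=tF(t)$ is short, and the Laplace transform of $F$ is analytic for $\Re s>-\gamma$. Also, $F$ is a $\|\cdot\|_*$-limit of integrable kernels. Therefore $v\mapsto F*v$ maps weak* convergent sequences in $L^\infty$ to locally uniformly convergent ones. For the same reason, given $\eps>0$, there is a band-limited scalar $\kappa$ with
\begin{equation}\label{e:kappa}
0\le\wh\kappa\le1,\qquad\|F-F*\kappa\|_*\le\eps.
\end{equation}

\begin{lem}\label{l:rep}
Assume {\rm(R)}. There is a finite-dimensional subspace $\calH_c\subset\dom A\cap\ker R$ which reduces $\calT$ and on which $\calT$ is unitary, such that $(I-P)\calT(\cdot)B$ and $k$ are short. Here $P$ is the orthogonal projection onto $\calH_c$. Moreover, there are short kernels $X$, $N$ and $M-\delta_0I$ with the following properties.
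\begin{enumerate}
\item[(a)] For $v:\R\to\C^m$ of polynomial growth, $(x,u)=(X*v,M*v)$ is a trajectory with loss $N*v$, and $v=u+B^*Px$. Every trajectory on $\R$ which vanishes near $-\infty$ and has bounded $u+B^*Px$ is of this form.
\item[(b)] If $v\in L^\infty$ vanishes on $(t-L,t)$, $L\ge0$, then $(X*v)(t)$ can be steered to $0$ in time $\tau$ by a control bounded by $Ce^{-\gamma L}\|v\|_\infty$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $K$ be the closure in $\calH$ of the set of states $z=x(t;0,u)$ with $t\ge0$, $\|u\|_\infty\le1$ and $\|z\|\le1$. It is closed, bounded, convex and balanced, so it is the unit ball of a Banach space $Y\subset\calH$. Each $\calT(t)$ is a contraction on $Y$. By (R) and weak* compactness, every $z\in Y$ satisfies
\begin{equation}\label{e:steer}
\calT(\tau)z=-x(\tau;0,u)\quad\text{for some $u$ with }\|u\|_\infty\le C\|z\|_Y.
\end{equation}
Hence $\calT(\tau):Y\to\calH$ is compact, because $B$ has finite rank. Also $R^{1/2}\calT(\tau):Y\to\calH$ is bounded, because $k\in L^1(0,\tau)$. Splitting gives
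\[
\|\calT(n\tau)z\|_Y\le(C/n)\|z\|_Y+\|z\|.
\]
For $\Phi:=\calT(n\tau)$ with $n\ge2C$ we obtain $\|\Phi^jz\|_Y\le2^{-j}\|z\|_Y+2\|z\|$ for all $j$. By Hennion's theorem \cite{Hen}, such an inequality together with the compactness of $\Phi:Y\to\calH$ implies that the essential spectral radius of $\Phi$ on $Y$ is at most $1/2$.

Thus $Y=\calH_c\oplus Y_d$, where $\calH_c$ is the finite-dimensional spectral subspace of $\Phi$ for the unit circle. Both summands are $\calT$-invariant, and $\calT$ decays exponentially on $Y_d$. On $\calH_c$, the operator $\Phi$ is a Hilbert space contraction with unimodular determinant. So $\calT$ is unitary there, $\calH_c$ reduces $\calT$, and $\calH_c\subset\dom A\cap\ker R$ by \eqref{e:balance}. For $z\in Y_d$ we have $\|Pz\|=\|P\calT(t)z\|\to0$. Therefore
\begin{equation}\label{e:decay}
\|\calT(t)(I-P)z\|_Y\le Ce^{-\gamma t}\|z\|_Y,\qquad z\in Y.
\end{equation}
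If $|f|\le1$, then $\int_t^{t+1}\calT(s)Bf(s)\,ds=\calT(t)z$ with $\|z\|_Y\le C$. Summing over unit intervals shows that $k_d:=(I-P)\calT(\cdot)B$ is short, even for the norm of $Y$. Since $R^{1/2}\calT(\tau)$ is bounded on $Y$, the kernel $k=R^{1/2}k_d$ is short as well.

As $\calH_c\subset Y$, the pair $(A|_{\calH_c},PB)$ is controllable. Since $A|_{\calH_c}$ is skew-adjoint, $A_c:=(A-PBB^*)|_{\calH_c}$ is a Hurwitz matrix. Put $X_c(t)=e^{tA_c}PB$ for $t\ge0$, and
\[
M=\delta_0I-B^*X_c,\qquad X=X_c+k_d*M,\qquad N=k*M.
\]
Now (a) is the variation of constants formula for the feedback $u=v-B^*Px$. In (b), \eqref{e:decay} gives $\|(X*v)(t)\|_Y\le Ce^{-\gamma L}\|v\|_\infty$, and \eqref{e:steer} applies.
\end{proof}

\subsection{Lossless motions and their amplitudes}

\begin{defn}\label{d:S}
A \emph{ramp} of frequency $\omega\in\R$ and slope $z$ is a trajectory $x(t)=e^{i\omega t}(tz+z')$ with $z\in\ker R$. That is, $z,z'\in\dom A$ and
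\[
Rz=0,\qquad(i\omega-A)z\in\ran B,\qquad z+(i\omega-A)z'\in\ran B.
\]
Let $\calZ_\omega$ be the space of these slopes. For $z\in\calZ_\omega$, let $q_\omega(z)$ be the infimum of the dissipated power $\|R^{1/2}z'\|^2$ over all ramps of frequency $\omega$ and slope $z$. The set of \emph{lossless frequencies} is $\Lambda:=\{\omega:\calZ_\omega\ne\{0\}\}$. Condition (S) is that there is no lossless ramp with nonzero slope.
\end{defn}

For $z\in\calZ_\omega$ the function $e^{i\omega t}z$ is a lossless trajectory. Thus $q_\omega$ is the power lost when its amplitude is changed at unit rate. From now on (R) is assumed. Let $\Pi_\omega$ and $Q_\omega$ be the orthogonal projections onto $\ker\wh N(\omega)$ and $(\ran\wh N(\omega))^\perp$, and put
\[
G_\omega:=-Q_\omega\wh N_1(\omega)\Pi_\omega,\qquad\text{where }N_1(t)=tN(t).
\]

\begin{lem}\label{l:ramp}
$\wh X(\omega)$ maps $\ker\wh N(\omega)$ bijectively onto $\calZ_\omega$, and $q_\omega(\wh X(\omega)\eta)=\|G_\omega\eta\|^2$ on this kernel. Condition {\rm(S)} holds if and only if every $G_\omega$ is injective on $\ker\wh N(\omega)$.
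\end{lem}

\begin{proof}
For $v(t)=e^{i\omega t}(t\eta+\eta')$, the trajectory $X*v$ has the form $e^{i\omega t}(t\wh X(\omega)\eta+z')$. Its loss is
\[
e^{i\omega t}\big(t\wh N(\omega)\eta+\wh N(\omega)\eta'-\wh N_1(\omega)\eta\big).
\]
It is a ramp exactly when $\wh N(\omega)\eta=0$, and then the minimum of the dissipated power over $\eta'$ is $\|G_\omega\eta\|^2$.

Conversely, let $(x,u)$ be a ramp, $v=u+B^*Px$ and $\tilde x=x-X*v$. Then $\tilde x$ is $e^{i\omega t}$ times an affine function. As $P\tilde x$ solves the stable equation with matrix $A_c$, it vanishes. So $\tilde x$ is an uncontrolled trajectory. By contractivity it has no linear term, and by \eqref{e:balance} it is lossless. Hence $x$ and $X*v$ have the same slope and loss. Finally, $X*v=0$ implies $M*v=0$ and then $v=0$, since $B$ is injective. So $\wh X(\omega)$ is injective.
\end{proof}

In particular $\dim\calZ_\omega\le m$. We extend $q_\omega$ to $\calH$ by composing it with the orthogonal projection onto $\calZ_\omega$.

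Off $\Lambda$, the function $\wh N$ has a smooth left inverse. So if $v$ is bounded and $N*v=0$, then $\supp\wh v\subset\Lambda$. If $\Lambda$ is locally finite, then $\kappa*v$ is a trigonometric polynomial for every band-limited $\kappa$. It follows that, for locally finite $\Lambda$,
\begin{equation}\label{e:unique}
v\in L^\infty,\quad N*v=0,\quad v=0\text{ on a half-line}\qquad\Longrightarrow\qquad v=0.
\end{equation}

\begin{lem}\label{l:amp}
Assume {\rm(R)} and {\rm(S)}. Then $\Lambda$ is locally finite. There are band-limited scalar kernels $\kappa_\omega$, $\omega\in\Lambda$, such that the \emph{amplitudes}
\[
a_\omega[v](t):=e^{-i\omega t}\,\Pi_\omega(\kappa_\omega*v)(t),\qquad v\in L^\infty,
\]
have the following properties.
\begin{enumerate}
\item[(a)] $a_\omega[v]'=e^{-i\omega t}\,\Xi_\omega*N*v$ with a band-limited $\Xi_\omega$ satisfying $\|G_\omega\wh\Xi_\omega(\omega)\|\le1$.
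\item[(b)] For each band-limited $F$ there is a band-limited $\Xi$ such that, for all $v$,
\[
(F*v)(t)=\sum_{\omega\in\Lambda}e^{i\omega t}\wh F(\omega)a_\omega[v](t)+(\Xi*N*v)(t).
\]
\end{enumerate}
\end{lem}

\begin{proof}
For $\omega\in\Lambda$ we can write
\[
\wh N(\nu)=n_\omega(\nu)\big(I-\Pi_\omega+i(\nu-\omega)\Pi_\omega\big),
\]
where $n_\omega$ is smooth and $n_\omega(\omega)=\wh N(\omega)-\wh N_1(\omega)\Pi_\omega$. By Lemma~\ref{l:ramp}, $n_\omega$ is injective at $\omega$, and hence on a neighbourhood of $\omega$. This neighbourhood contains no other point of the closed set $\Lambda$, so $\Lambda$ is locally finite.

Choose $\wh\kappa_\omega$ supported in that neighbourhood, with $\wh\kappa_\omega(\omega)=1$. Put $\wh\Xi_\omega=\wh\kappa_\omega\Pi_\omega n_\omega^+$, where $n^+=(n^*n)^{-1}n^*$. Then $\wh\Xi_\omega\wh N=i(\nu-\omega)\wh\kappa_\omega\Pi_\omega$. Moreover $G_\omega\wh\Xi_\omega(\omega)=Q_\omega n_\omega(\omega)n_\omega(\omega)^+$ is a product of two orthogonal projections. This proves (a).

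The function $\wh F-\sum_\omega\wh F(\omega)\Pi_\omega\wh\kappa_\omega$ annihilates $\ker\wh N(\omega)$ at each $\omega\in\Lambda$. Near $\omega$ it is therefore a smooth function times $I-\Pi_\omega+i(\nu-\omega)\Pi_\omega=n_\omega^+\wh N$. Off $\Lambda$ we use the left inverse of $\wh N$. A partition of unity writes the function as $\wh\Xi\wh N$, which is (b).
\end{proof}

Combining (b) with \eqref{e:kappa}, we find for each $\eps>0$ band-limited kernels $\kappa,\Xi$ with $\|X-X*\kappa\|_*\le\eps$ and
\begin{equation}\label{e:state}
\Big\|X*v-\sum_{\omega\in\Lambda}\wh\kappa(\omega)e^{i\omega t}\wh X(\omega)a_\omega[v]-\Xi*N*v\Big\|_\infty\le\eps\|v\|_\infty.
\end{equation}

The next lemma describes amplitudes on long time scales. Its constants do not depend on the number of frequencies involved, which is what allows $\Lambda$ to be infinite.

\begin{lem}\label{l:limit}
Assume {\rm(R)} and {\rm(S)}. Let $L_n\to\infty$ and $\|v_n\|_\infty\le C_0$. Let $I$ be an open interval such that $L_n\|N*v_n\|_{2,L_nK}^2$ is bounded for each compact interval $K\subset I$. Along a subsequence, $a_\omega[v_n](L_n\cdot)\to\alpha_\omega$ locally uniformly on $I$ for all $\omega\in\Lambda$, with $\alpha_\omega\in H^1_{\rm loc}$, and
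\begin{equation}\label{e:lower}
\sum_{\omega\in\Lambda}\int_K\|G_\omega\alpha_\omega'\|^2\,ds\le\liminf_{n\to\infty}L_n\|N*v_n\|^2_{2,L_nK}.
\end{equation}
For each $\eps>0$ there are $\Omega(\eps)$ and a band-limited matrix kernel $\Gamma$, depending only on $\eps$ and the system, such that $G:=N*\Gamma-N_1$ satisfies, for all real $\psi\in C_c(I)$,
\begin{equation}\label{e:upper}
\limsup_{n\to\infty}\big\|\psi\cdot(G*v_n)(L_n\cdot)\big\|_2\le\Big(\int\psi^2\!\!\sum_{|\omega|\le\Omega(\eps)}\!\!\|G_\omega\alpha_\omega\|^2ds\Big)^{1/2}+\eps C_0\|\psi\|_2.
\end{equation}
\end{lem}

\begin{proof}
The functions $W_n(s)=L_n(N*v_n)(L_ns)$ are bounded in $L^2_{\rm loc}(I)$ and are $O(L_n)$ on $\R$. Pass to a subsequence such that $e^{-i\omega L_ns}W_n$ converges weakly in $L^2_{\rm loc}(I)$ to some $W_\omega$, for each $\omega\in\Lambda$. Distinct exponentials $e^{i\omega L_ns}$ are asymptotically orthogonal by the Riemann--Lebesgue lemma. Hence
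\[
\sum_\omega\|W_\omega\|_{2,K}^2\le\liminf\|W_n\|_{2,K}^2.
\]
By Lemma~\ref{l:amp}(a) and the rapid decay of $\Xi_\omega$, the derivative of $a_\omega[v_n](L_n\cdot)$ converges weakly in $L^2_{\rm loc}(I)$ to $\wh\Xi_\omega(\omega)W_\omega$. The amplitudes are bounded, so a further subsequence converges locally uniformly. Then $\|G_\omega\alpha_\omega'\|\le\|W_\omega\|$ a.e., which proves \eqref{e:lower}.

Choose $\kappa$ as in \eqref{e:kappa} for $F=N_1$, with $\supp\wh\kappa\subset[-\Omega(\eps),\Omega(\eps)]$. Choose a band-limited $\Gamma$ with
\[
\wh N(\omega)\wh\Gamma(\omega)=\wh\kappa(\omega)(I-Q_\omega)\wh N_1(\omega)\qquad\text{for all }\omega\in\Lambda.
\]
Then $F:=N*\Gamma-N_1*\kappa$ is band-limited, $\wh F(\omega)\Pi_\omega=\wh\kappa(\omega)G_\omega$, and $\|G-F\|_*\le\eps$. Apply Lemma~\ref{l:amp}(b) to $F$. The term $\Xi*N*v_n$ tends to zero uniformly on $L_n\supp\psi$. The integrals of products of terms with different frequencies also tend to zero. This gives \eqref{e:upper}.
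\end{proof}

\subsection{Uniform bounds and infinite-horizon solutions}
Fix admissible trajectories $\bar x_+$ from $x_0$ to $0$ on $[0,T_0]$, and $\bar x_-$ from $0$ to $x_1$ on $[-T_0,0]$. For a zero end point we take the zero trajectory. States, controls and losses are extended by zero outside their intervals.

Then $\bar x=\bar x_++\bar x_-(\cdot-T)$ is feasible for \eqref{e:ocp}, with control $\bar u$ and loss $\bar w$. Hence $D_T\le\|\bar w\|_2^2\le C$. The difference $x_T-\bar x$ is a trajectory on $\R$. By Lemma~\ref{l:rep} there is a function $v_T$ supported in $[0,T]$ with
\begin{equation}\label{e:vT}
x_T=\bar x+X*v_T,\qquad u_T=\bar u+M*v_T,\qquad w_T=\bar w+N*v_T.
\end{equation}

\begin{lem}\label{l:vi}
Let $(x,u)$ be a trajectory from $x_0$ to $x_1$ on $[0,T]$ with loss $w$. Suppose that $\dist(u,\UU)\le\varrho$ on $[T_0,T-T_0]$ and that $u\in\UU$ elsewhere. Then
\begin{equation}\label{e:vi}
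\Re\langle w_T,w-w_T\rangle_{L^2}\ge-C\varrho,\qquad\|w\|_2^2\ge\|w_T\|_2^2+\|w-w_T\|_2^2-2C\varrho.
\end{equation}
\end{lem}

\begin{proof}
Put $c=\varrho/r_0$. Since $\bar u=0$ on $[T_0,T-T_0]$, the control $(u+c\bar u)/(1+c)$ is admissible and feasible. The feasible set is convex, so optimality gives $\Re\langle w_T,w+c\bar w-(1+c)w_T\rangle\ge0$. This implies the first inequality. The second follows by expanding the square.
\end{proof}

\begin{prop}\label{p:limits}
Assume {\rm(R)} and {\rm(S)}.
\begin{enumerate}
\item[(a)] The optimal trajectory is unique, and $\sup_T\|v_T\|_\infty<\infty$.
\item[(b)] The optimal trajectories from $x_0$ to $0$ on $[0,T]$ converge locally uniformly to a bounded admissible trajectory $x_+$ on $[0,\infty)$. Those from $0$ to $x_1$, shifted to $[-T,0]$, converge likewise to a trajectory $x_-$ on $(-\infty,0]$. The losses converge in $L^2$ to the losses $w_\pm$ of $x_\pm$.
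\end{enumerate}
\end{prop}

\begin{proof}
(a) Uniqueness follows from \eqref{e:vi} and \eqref{e:unique}. As $v_T=u_T-\bar u+B^*P(x_T-\bar x)$, it remains to bound $f(t):=e^{-i\omega t}\langle x_T(t),z\rangle$ for large $T$, where $z\in\calH_c$ and $Az=i\omega z$. We have $f'=e^{-i\omega t}\langle u_T,B^*z\rangle$.

Suppose that some $\eta\in\ker\wh k(\omega)$ had $\langle B\eta,z\rangle\ne0$. The control $e^{i\omega t}\eta$ would then be resonant in $\calH_c$ and would produce a lossless ramp with nonzero slope. Thus $B^*z\perp\ker\wh k(\omega)$, and $B^*z=\wh k(\omega)^*\wh k(\omega)\eta$ for some $\eta\in\C^m$.

Let $a=T_0$, $b=T-T_0-\tau$ and $t\in(a,b)$. Define
\[
\chi=\frac{b-t}{b-a}\,1_{[a,t]}-\frac{t-a}{b-a}\,1_{[t,b]},\qquad h(s)=\chi(s)e^{i\omega s}\eta.
\]
The function $\chi$ has integral zero and total variation $2$. So $Px(b;0,h)$ is bounded independently of $t$ and $T$. By Lemma~\ref{l:rep} the same holds for $(I-P)x(b;0,h)$. By (R), a uniformly bounded control $h'$ on $[b,b+\tau]$ returns this state to $0$. Lemma~\ref{l:vi}, applied to $u_T+c(h+h')$ for all $|c|=1$, gives $|\langle w_T,k*(h+h')\rangle|\le C$.

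Since $k$ is short and $\chi$ has three jumps, $k*(h+h')$ differs from $\chi e^{i\omega s}\wh k(\omega)\eta$ by a function of bounded $L^2$ norm. Hence
\[
\Big|\int\chi(s)e^{-i\omega s}\langle w_T(s),\wh k(\omega)\eta\rangle\,ds\Big|\le C.
\]
On $[a,b]$ we have $w_T=k*(u_T-\bar u)$. We move the convolution to the other factor. By shortness and the boundedness of $u_T-\bar u$, the integral differs by $O(1)$ from
\[
\int\chi e^{-i\omega s}\langle u_T,\wh k(\omega)^*\wh k(\omega)\eta\rangle\,ds=\int\chi f'\,ds=f(t)-\frac{(b-t)f(a)+(t-a)f(b)}{b-a}.
\]
Finally, $f$ is bounded on $[0,a]\cup[b,T]$, because $f'$, $f(0)$ and $f(T)$ are bounded. This proves (a).

(b) Let $x_1=0$. The feasible sets increase with $T$, so \eqref{e:vi} gives $\|w_T-w_{T'}\|_2^2\le D_T-D_{T'}$ for $T\le T'$. Hence $w_T$ converges in $L^2$. By (a) and \eqref{e:unique}, $v_T$ has a weak* limit $v_+$, supported in $[0,\infty)$. Put $x_+=\bar x_++X*v_+$. Admissibility passes to weak* limits because $\UU$ is closed and convex. The same argument gives $x_-=\bar x_-+X*v_-$, with $v_-$ bounded and supported in $(-\infty,0]$.
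\end{proof}

Set $V_\pm:=\|w_\pm\|_2^2$. Then $\frac12\|x_0\|^2-V_+$ is the supremum of the energy that can be extracted while bringing $x_0$ to rest, and $\frac12\|x_1\|^2+V_-$ is the required supply of $x_1$.

Letting $T\to\infty$ shows that \eqref{e:vi} holds with $w_+$ in place of $w_T$. In this version $(x,u)$ is any trajectory from $x_0$ that comes to rest in finite time, with $u\in\UU$ on $[0,T_0]$ and $\dist(u,\UU)\le\varrho$ afterwards. The corresponding statement holds for $w_-$.

\section{Turnpike analysis of optimal solutions}\label{s:tp}

\subsection{Examples}
We verify (R) and (S) for the two models simulated in \cite{PSFMW}, and for a third one with infinitely many lossless frequencies.

{\bf Diffusion equation}. Let $\calH=L^2(0,1)$, $J=0$ and $R=-d\,\partial_\xi^2$ with Neumann conditions. Let $Bu=u\,1_{[1/2-h,1/2+h]}$ with $0<h<1/2$. The auxiliary system with actuator $\sum_{j\ge0}(1+j)^{-1}\cos(j\pi\xi)$ is null controllable by the moment method \cite{FR}, so it has property (R). A control which leads it from rest to rest does the same for the given system, as one sees mode by mode. Its state has norm at most $C(\|u\|_\infty+|\int u|)$, and $2h\int u$ is the mean of the given state. Hence the given system has property (R).

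A trajectory in $\ker R$ is constant in space. This forces $u=0$, so it is constant in time. Thus (S) holds and $\Lambda=\{0\}$. Solving $1+Rz'=B(1/(2h))$ gives $q_0(1)=(1-2h)^2/(12d)$.

{\bf Timoshenko beam}. Writing components as superscripts, the model is
\begin{align*}
\dot x^1&=\partial_\xi x^2-x^4,&\dot x^2&=\partial_\xi x^1-R_1x^2,\\
\dot x^3&=\partial_\xi x^4,&\dot x^4&=\partial_\xi x^3+x^1-R_2x^4+\psi_1u_1+\psi_2u_2.
\end{align*}
Here $R_1,R_2>0$, and $\psi_1,\psi_2$ are indicator functions of disjoint intervals. The boundary conditions are $x^2=x^4=0$ at $\xi=0$ and $x^1=x^3=0$ at $\xi=1$. Both velocities are uniformly damped, so the semigroup is exponentially stable. Proposition~\ref{p:R}(c) applies in the variables $(x^1\mp x^2,x^3\mp x^4)/\sqrt2$.

On a lossless trajectory $x^2=x^4=0$. Then the state is constant in time, $x^1=0$, and $x^3(\xi)=\int_\xi^1(\psi_1u_1+\psi_2u_2)$. Thus (S) holds, $\Lambda=\{0\}$ and $\dim\calZ_0=2$.

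{\bf Locally damped string}. Consider
\[
\dot x^1=\partial_\xi x^2,\qquad\dot x^2=\partial_\xi x^1-\max\{\xi-\tfrac12,0\}\,x^2+1_{[0,1/2]}\,u
\]
on $(0,1)$, with $x^1(0)=x^2(1)=0$. Here $\sigma(R)=[0,\frac12]$, so there is no spectral gap. The semigroup is exponentially stable (reflect at $\xi=0$ and use \cite{CZ}), and Proposition~\ref{p:R}(c) gives (R).

On a lossless trajectory, $x^2=0$ on $(\frac12,1)$, and $x^1$ is constant there in space and time. Follow a characteristic from $\xi=\frac12$ to $\xi=0$ and back. This shows that $\int_t^{t+1}u$ is constant, so $u$ and $x$ are $1$-periodic. Conversely, every $1$-periodic control sustains a lossless trajectory. Thus (S) holds and $\Lambda=2\pi\mathbb Z$. In particular, there are lossless trajectories whose control lies on $\partial\UU$ at all times.

\subsection{The cross-fade theorem}

\begin{defn}[Cross-fade property]
The OCP \eqref{e:ocp} has the \emph{cross-fade property} if, for all end points satisfying \eqref{e:ends}, there are bounded functions $x_+:[0,\infty)\to\calH$ and $x_-:(-\infty,0]\to\calH$ such that every choice of optimal trajectories $x_T$ satisfies \eqref{e:cf}.
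\end{defn}

\begin{thm}\label{t:main}
Assume {\rm(R)}. The OCP \eqref{e:ocp} has the cross-fade property if and only if {\rm(S)} holds. In that case, for all end points satisfying \eqref{e:ends}, formula \eqref{e:cf} holds with the trajectories $x_\pm$ of Proposition~\ref{p:limits}, and
\begin{equation}\label{e:energy}
\lim_{\Omega\to\infty}\limsup_{T\to\infty}\Big|\,T(D_T-V_+-V_-)-\sum_{\omega\in\Lambda,\ |\omega|\le\Omega}q_\omega\big(c_\omega(T)\big)\Big|=0,
\end{equation}
where
\[
c_\omega(T):=\frac1T\int_0^Te^{-i\omega t}\big(x_+(t)-x_-(t-T)\big)\,dt.
\]
\end{thm}

All competitors in the sufficiency proof come from the following lemma. They violate the constraint only by $O(L^{-2})$, which by Lemma~\ref{l:vi} does not affect terms of order $1/L$.

\begin{lem}[Gluing]\label{l:glue}
Assume {\rm(R)}. Let $\theta\in C^\infty(\R;[0,1])$ satisfy $\theta(0)=0$, $\theta(1)=1$ and $\supp\theta'\subset(0,1)$. Let $\Gamma$ be band-limited and $G=N*\Gamma-N_1$. Suppose that $\|v^j\|_\infty\le C_0$ and that $M*v^j\in\UU$ on $I=[t_0,t_0+L]$, for $j=0,1$. If $L$ is large, there is a trajectory on $I$ from $(X*v^0)(t_0)$ to $(X*v^1)(t_0+L)$ with $\dist(u,\UU)\le CL^{-2}$ and
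\begin{equation}\label{e:glue}
\begin{split}
\|w\|_{2,I}\le{}&\|N*v^0\|_{2,I}+\|N*v^1\|_{2,I}\\
&+L^{-1/2}\big\|\theta'\cdot\big(G*(v^1-v^0)\big)(t_0+L\,\cdot)\big\|_2+CL^{-3/2}.
\end{split}
\end{equation}
The constant $C$ and the threshold for $L$ depend only on $\theta,\Gamma,C_0$, $\UU$ and the system.
\end{lem}

\begin{proof}
Let $t_0=0$ and write $\chi_L(t)=\chi(t/L)$. Let $F$ be short or $F=M$, let $f$ be bounded, and let $\chi$ be bounded together with two derivatives. Taylor's formula gives, uniformly on $\R$,
\begin{equation}\label{e:taylor}
F*(\chi_Lf)=\chi_L\,F*f-L^{-1}(\chi')_L\,F_1*f+O(L^{-2}).
\end{equation}
Put $v=(1-\theta_L)v^0+\theta_Lv^1+L^{-1}(\theta')_L\,\Gamma*(v^1-v^0)$. Then
\begin{align*}
N*v&=(1-\theta_L)N*v^0+\theta_LN*v^1+L^{-1}(\theta')_L\,G*(v^1-v^0)+O(L^{-2}),\\
M*v&=(1-\theta_L)M*v^0+\theta_LM*v^1+L^{-1}(\theta')_L\,O(1)+O(L^{-2}).
\end{align*}
Choose $0\le\chi\in C_c^\infty(0,1)$ equal to a large constant on $\supp\theta'$, and let $\tilde v=(1-\chi_L/L)v$. By \eqref{e:taylor}, this multiplies $N*v$ and $M*v$ by $1-\chi_L/L\in[0,1]$, up to $O(L^{-2})$. Each point of $(1-\chi_L/L)\UU$ is the centre of a ball of radius $r_0\chi_L/L$ contained in $\UU$. Hence $\dist(M*\tilde v,\UU)\le CL^{-2}$ on $I$, and $N*\tilde v$ satisfies \eqref{e:glue}.

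By causality $(X*\tilde v)(0)=(X*v^0)(0)$. Also $\tilde v=v^1$ on $[(1-\delta)L,\infty)$ for some $\delta>0$. On $[L-\tau,L]$ we use the control $M*v^1$ plus the control from Lemma~\ref{l:rep}(b) that steers $(X*(\tilde v-v^1))(L-\tau)$ to $0$. This attains the end point exactly. The resulting changes of the control and, by \eqref{e:balance}, of the loss are exponentially small in $L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
In Steps 1--5 we assume (S). Unless stated otherwise, Lemma~\ref{l:glue} is used with $\Gamma=0$. The second line of \eqref{e:glue} is then $O(L^{-1/2})$.

\smallskip
\emph{Step 1: dissipation away from the end points.} Put $E_T(L)=\int_L^{T-L}\|w_T\|^2dt$ for $L\le T/2$. Let $L$ be large and $4L\le T$. Glue $x_T$ to the zero trajectory on $[L,2L]$, stay at rest, and glue back to $x_T$ on $[T-2L,T-L]$. Lemma~\ref{l:vi} and \eqref{e:glue} give
\[
E_T(2L)\le CL^{-1/2}E_T(L)^{1/2}+C/L.
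\]
So $Y(L)=LE_T(L)$ satisfies $Y(2L)\le C\sqrt{Y(L)}+C$. Iterating from a fixed scale, and using that $E_T\le C$ is monotone, we get
\begin{equation}\label{e:tail}
E_T(L)\le C/L.
\end{equation}
By Proposition~\ref{p:limits}(b), also $\int_{|t|\ge L}\|w_\pm\|^2dt\le C/L$.

\smallskip
\emph{Step 2: the infinite-horizon tails are smaller.} We claim that
\begin{equation}\label{e:small}
\int_{|t|\ge L}\|w_\pm\|^2\,dt=o(1/L).
\end{equation}
We treat $w_+$. For $w_-$ the two gluings below are performed in the opposite order.

Let $L_n\to\infty$, and consider the measures $e_n=L_n^2\|w_+(L_ns)\|^2ds$ on $(0,\infty)$. By Step 1, $e_n([s,\infty))\le C/s$. It therefore suffices to show that every vague limit $e$ of a subsequence is zero.

Fix $K=[s_0,s_0+\delta]\subset(0,\infty)$ and put $t_n=s_0L_n$. Along a further subsequence, $v_+(t_n+\cdot)$ has a weak* limit $\zeta$. It satisfies $N*\zeta=0$ and $M*\zeta\in\UU$ on $\R$. Let $\zeta_n=\zeta(\cdot-t_n)$, and apply Lemma~\ref{l:limit} to $\zeta_n-v_+$ on $(0,\infty)$. The weak* convergence gives $\alpha_\omega(s_0)=0$ for every $\omega$. By \eqref{e:lower} and the Cauchy--Schwarz inequality,
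\[
\sum_\omega\|G_\omega\alpha_\omega(s)\|^2\le\delta\,e(K),\qquad s\in K.
\]
Glue $x_+$ to $X*\zeta_n$ on $L_nK$, with $\|\theta'\|_2\le2$ and with the kernel $\Gamma$ that Lemma~\ref{l:limit} provides for a given $\eps$. By \eqref{e:upper} and \eqref{e:glue}, the loss on this window satisfies
\[
\limsup_{n\to\infty}L_n^{1/2}\|w\|_{2,L_nK}\le3\sqrt{e(K)}+C\eps\delta^{-1/2},
\]
where $C$ is independent of $\eps$. Next glue $X*\zeta_n$ to zero on an adjacent window of length $L_n^2$. This dissipates $O(L_n^{-2})$. Inequality \eqref{e:vi} for $w_+$ now gives
\[
\int_{t_n}^\infty\|w_+\|^2dt\le\|w\|^2_{2,L_nK}+O(L_n^{-2}).
\]
Multiply by $L_n$, let $n\to\infty$, and then let $\eps\to0$. We obtain
\[
e((s_0,\infty))\le9\,e([s_0,s_0+\delta]).
\]
The factor $9$ does not depend on $\delta$. Letting $\delta\to0$ shows that $e((s_0,\infty))=0$ whenever $s_0$ is not an atom of $e$. Hence $e=0$.

\smallskip
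\emph{Step 3: upper bound.} It suffices to work along a subsequence of an arbitrary sequence $T\to\infty$. Put $v_-^T=v_-(\cdot-T)$, and define $x_-^T$ and $w_-^T$ likewise. By \eqref{e:small}, \eqref{e:lower} and Lemma~\ref{l:ramp}, there are constants $A_\omega^\pm\in\ker\wh N(\omega)$ such that, locally uniformly,
\begin{equation}\label{e:const}
a_\omega[v_+](T\cdot)\to A_\omega^+\ \text{ on }(0,\infty),\qquad a_\omega[v_-^T](T\cdot)\to A_\omega^-\ \text{ on }(-\infty,1).
\end{equation}
Define
\[
\rho_T=T(D_T-V_+-V_-),\qquad\sigma_\Omega=\sum_{|\omega|\le\Omega}\|G_\omega(A_\omega^+-A_\omega^-)\|^2\quad(0\le\Omega\le\infty).
\]
Glue $x_+$ to $x_-^T$ on $[\delta T,(1-\delta)T]$, again with the kernel $\Gamma$ belonging to $\eps$. Outside this window the dissipation is at most $V_++V_-$. Apply \eqref{e:vi}, \eqref{e:glue}, \eqref{e:small} and \eqref{e:upper}, and then let $\delta\to0$ and $\|\theta'\|_2\to1$. The result is
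\begin{equation}\label{e:up}
\limsup\rho_T\le\big(\sqrt{\sigma_{\Omega(\eps)}}+C\eps\big)^2,
\end{equation}
where $C$ depends neither on $\eps$ nor on the subsequence.

\smallskip
\emph{Step 4: lower bound.} Follow $x_T$ on $[0,T/2]$ and glue it to zero on $[T/2,3T/4]$. By \eqref{e:tail}, the loss of this trajectory has $L^2$ norm $O(T^{-1/2})$ on $[T/2,\infty)$. By \eqref{e:small}, the norm of $w_+$ there is $o(T^{-1/2})$. The first inequality in \eqref{e:vi} for $w_+$ therefore gives $\Re\int_0^{T/2}\langle w_+,w_T-w_+\rangle\,dt\ge-o(1/T)$. Consequently
\[
\|w_T\|^2_{2,[0,T/2]}\ge V_++\|w_T-w_+\|^2_{2,[0,T/2]}-o(1/T).
\]
The same holds on $[T/2,T]$ with $V_-$ and $w_-^T$. Put $d_T=v_T-v_+-v_-^T$, so that $N*d_T=w_T-w_+-w_-^T$. Adding the two inequalities, and using \eqref{e:small} and \eqref{e:up}, we find
\begin{equation}\label{e:low}
T\|N*d_T\|_{2,\R}^2\le\rho_T+o(1).
\end{equation}

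\smallskip
\emph{Step 5: the amplitudes are affine.} By \eqref{e:low}, Lemma~\ref{l:limit} applies to $d_T$ on all of $\R$. So the limits $\alpha_\omega$ are continuous across $s=0$ and $s=1$. The supports of $v_T$ and $v_\pm$, together with \eqref{e:const}, give $\alpha_\omega=-A^-_\omega$ for $s\le0$ and $\alpha_\omega=-A_\omega^+$ for $s\ge1$. Hence
\begin{equation}\label{e:chain}
\sigma_\infty\le\sum_\omega\int_0^1\|G_\omega\alpha_\omega'\|^2ds\le\liminf\rho_T\le\limsup\rho_T\le\big(\sqrt{\sigma_{\Omega(\eps)}}+C\eps\big)^2.
\end{equation}
Taking $\eps=1$ bounds $\sigma_\infty$ independently of the subsequence. Letting $\eps\to0$ shows that $\rho_T\to\sigma_\infty$ and that the first inequality is an equality. Since $G_\omega$ is injective on $\ker\wh N(\omega)$,
\begin{equation}\label{e:affine}
\alpha_\omega(s)=-(1-s)A_\omega^--sA_\omega^+,\qquad0\le s\le1.
\end{equation}

With $s=t/T$ we have, uniformly on $[0,T]$,
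\[
x_T-(1-s)x_+-sx_-^T=X*d_T+s\,X*v_++(1-s)\,X*v_-^T+O(1/T).
\]
Apply \eqref{e:state} to the three convolutions. For each of the finitely many frequencies that occur,
\[
a_\omega[d_T]+s\,a_\omega[v_+]+(1-s)\,a_\omega[v_-^T]\to0\quad\text{uniformly on }[0,T].
\]
This follows from \eqref{e:const}, \eqref{e:affine} and the boundedness of the amplitudes. By \eqref{e:low}, $\Xi*N*d_T\to0$ uniformly. The functions $\Xi*N*v_\pm$ are bounded and vanish at infinity, so the other two remainders, with their weights $s$ and $1-s$, also tend to zero uniformly. Since $\eps$ in \eqref{e:state} is arbitrary, \eqref{e:cf} follows.

By \eqref{e:state} and \eqref{e:const}, $c_\omega(T)\to\wh X(\omega)(A_\omega^+-A_\omega^-)$. So the sum in \eqref{e:energy} tends to $\sigma_\Omega$, by Lemma~\ref{l:ramp}. For $\eps\le1$ and $\Omega\ge\Omega(\eps)$, \eqref{e:chain} gives $0\le\sigma_\infty-\sigma_\Omega\le C\eps$, with $C$ independent of the subsequence. This proves \eqref{e:energy}.

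\smallskip
\emph{Step 6: necessity of {\rm(S)}.} Suppose that (S) fails at the frequency $\omega$. There are two cases.

Assume first that $\wh k(\nu)$ is non-injective for all $\nu\in\R$. By (R) there is a bounded matrix function $U$ on $[0,1+\tau]$, equal to $I$ on $[0,1]$, whose columns steer $0$ to $0$. Its Laplace transform is asymptotic to $I/s$ as $s\to+\infty$, so $\det\wh U\not\equiv0$. The kernel $k*U$ has compact support, and $\wh k\wh U$ has maximal rank $r<m$. Choose $r$ linear functionals on $\calH$ that realize this rank. Cramer's rule then gives $\wh g\not\equiv0$ with $\wh k\wh U\wh g=0$, whose nonzero entries are $r\times r$ minors up to sign. Thus $g$ is a compactly supported finite measure. A small multiple of $U*g$ is a nonzero admissible control that leads from rest to rest without loss. For $x_0=x_1=0$ and large $T$, both its trajectory and the zero trajectory are optimal. They cannot both satisfy \eqref{e:cf}.

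Otherwise, by analyticity, $\wh N=\wh k\wh M$ is injective outside a locally finite set. By Rellich's theorem, the Hermitian matrix $\wh N(\nu)^*\wh N(\nu)$ has analytic eigenvalues and orthonormal eigenvectors near $\omega$. Let $2p$ be the highest order to which an eigenvalue vanishes at $\omega$. Since $G_\omega$ is not injective on $\ker\wh N(\omega)$, we have $p\ge2$. The Taylor coefficients of the corresponding eigenvector give $\eta_0\ne0,\eta_1,\dots,\eta_{p-1}$ with
\[
\wh N(\nu)\sum_{j<p}\big(i(\nu-\omega)\big)^j\eta_j=O(|\nu-\omega|^p).
\]
Scale these vectors to be small, and let $x_0=\wh X(\omega)\eta_0\neq0$ and $x_1=0$. Then \eqref{e:ends} holds by Lemma~\ref{l:rep}(b). With $\theta$ as in Lemma~\ref{l:glue}, put
\[
v(t)=e^{i\omega t}\sum_{j<p}\eta_j\,\partial_t^j\big(1-\theta(t/T)\big).
\]
Taylor's formula gives $N*v=O(T^{-p})$. The control $M*v$ is small, and $(X*v)(0)=x_0$. After an exponentially small correction from Lemma~\ref{l:rep}(b), this trajectory is feasible. Hence $D_T=O(T^{1-2p})$.

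Extend an optimal $x_T$ by $e^{i\omega t}x_0$ for $t<0$ and by $0$ for $t>T$. The extension equals $X*\tilde v_T$ for a bounded $\tilde v_T$, and $N*\tilde v_T=w_T$. The function $(\nu-\omega)^p\wh N(\nu)^+$ is meromorphic and bounded near $\omega$, hence smooth there. Choose a band-limited scalar $\kappa$, with $\wh\kappa$ supported near $\omega$ and $\wh\kappa(\omega)=1$, and put
\[
b_T(s)=e^{-i\omega Ts}(\kappa*x_T)(Ts).
\]
As $(\nu-\omega)^p\wh\kappa\wh X$ is a function in $C_c^\infty$ times $\wh N$, we get
\[
\|b_T^{(p)}\|_2^2\le CT^{2p-1}D_T\le C.
\]
Suppose that \eqref{e:cf} held with bounded functions $x_\pm$. Then $\tilde v_T$ would be uniformly bounded. The functions $x_\pm$ would be the local limits of $x_T$ and $x_T(T+\cdot)$, and hence lossless trajectories. By \eqref{e:unique}, $x_+(t)=e^{i\omega t}x_0$ and $x_-=0$. So $b_T$ would converge uniformly to $\min\{1,\max\{1-s,0\}\}\,x_0$. The $p$th derivative of this function is not in $L^2$, because $p\ge2$. This is a contradiction.
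\end{proof}

\begin{cor}\label{c:tp}
Assume {\rm(R)}, {\rm(S)} and \eqref{e:ends}. Let $\calZ\subset\ker R$ be the closed span of the spaces $\calZ_\omega$.
\begin{enumerate}
\item[(a)] As $L\to\infty$, $\dist(x_T(t),\calZ)\to0$ uniformly in $T$ and $t\in[L,T-L]$. Every closed subspace that has this property for all end points satisfying \eqref{e:ends} contains $\calZ$.
\item[(b)] Suppose that $\Lambda=\{0\}$, and put $z_T^\pm=x_\pm(\pm T/2)$. For every $\delta>0$,
\[
x_T(t)=(1-t/T)z_T^++(t/T)z_T^-+o(1)\quad\text{uniformly on }[\delta T,(1-\delta)T].
\]
Moreover, $D_T=V_++V_-+q_0(z_T^+-z_T^-)/T+o(1/T)$.
\end{enumerate}
\end{cor}

\begin{proof}
(a) The convergence follows from \eqref{e:state}, \eqref{e:tail} and Proposition~\ref{p:limits}(a). Now let $x_0\in\calZ_\omega$ be small and $x_1=0$. Then \eqref{e:ends} holds by Lemma~\ref{l:rep}(b), and $e^{i\omega t}x_0$ is admissible. Gluing it to zero on long windows gives $V_+=0$. By \eqref{e:unique}, $x_+(t)=e^{i\omega t}x_0$. Hence $x_T(T/2)=\frac12e^{i\omega T/2}x_0+o(1)$, so any subspace with the stated property contains $x_0$.

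(b) By \eqref{e:state} and \eqref{e:const}, $x_\pm(\pm t)-z_T^\pm\to0$ uniformly for $t\in[\delta T,T]$. Insert this into \eqref{e:cf} and \eqref{e:energy}.
\end{proof}

\begin{rem}
(a) Corollary~\ref{c:tp}(b) applies to the first two examples. Away from the end points, the mean concentration in the diffusion model is asymptotically affine in time. For the beam, the components $x^1,x^2,x^4$ tend to zero there, while $x^3$ moves along a segment in a two-dimensional space. This is consistent with the numerical observation in \cite{PSFMW} that $x^3$ need not approach zero.

(b) We give no rate in \eqref{e:cf}, and we do not claim that $x_+$ converges to a single lossless trajectory. Corollary~\ref{c:tp}(a) is a pointwise statement, not an integral turnpike estimate with respect to $\calZ$.

(c) By Lemma~\ref{l:rep}, property (R) allows only finitely many reachable undamped eigenmodes of $A$. Infinitely many lossless frequencies arise, as for the string, from motions sustained by the control. We make no claim for systems without (R). In particular, (R) has been verified for the diffusion equation in one space dimension only.
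\end{rem}

\section{Conclusions}\label{s:con}
For linear port-Hamiltonian systems with finitely many ports and the return property, one algebraic condition decides whether long energy-optimal transfers, between end points that can be joined through the origin, are linear cross-fades of two infinite-horizon trajectories. When it holds, these two trajectories determine the optimal state up to a uniformly small error, and the minimal energy up to $o(1/T)$. The smallest turnpike subspace is then spanned by the lossless harmonic motions that the ports can excite. The asymptotic shape of constrained optimal trajectories when the condition fails is not determined here.

\end{document}
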